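# Quantum Memory and the Capacity of the Relay Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard schemes for the classical-quantum relay channel work in blocks: the relay measures each block and carries only classical data into the next. We ask which memories let a relay beat every such scheme, however long its blocks. Modeling a memory as a finite-dimensional quantum channel, available once per channel use, we prove a dichotomy. An entanglement-breaking memory never raises the rate. Every other memory raises it by an arbitrarily large factor on a suitable relay channel. We also give channels on which a relay that keeps one noiseless $d$-dimensional system for one round attains nearly all of the cutset bound, while the optimal block scheme attains a fraction arbitrarily close to $2/(d+1)$. These channels are built for the purpose: they are finite, but have large alphabets and entangled outputs. The converse rests on a contraction lemma, which turns the classical fidelity threshold of a memory test into a strong data-processing inequality.

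## I. Introduction

Coding for the relay channel is usually organized in blocks [1]. The relay listens for many channel uses, processes what it has received, and lets the result determine its next block of transmissions. A classical-quantum (c-q) relay channel has classical inputs and quantum outputs, so the processing ends in a measurement. The partial decode-forward scheme of Savov, Wilde and Vu [2], the four schemes of Ding, Gharibyan, Hayden and Walter [3], and Pereg's measure-forward scheme [4] all have this form.

Write $C_{\rm cl}(\mathcal N)$ for the best rate of any scheme of this kind, allowing arbitrarily long blocks, arbitrary joint measurements within a block, and an unlimited classical record. It dominates all the bounds just listed, as well as their regularizations over tensor powers of $\mathcal N$.

The capacity $C(\mathcal N)$ as defined in [3] allows more: the relay may hold a quantum system while it adapts its transmissions. The authors of [3] left open whether this freedom is of any use. We ask a finer question. *Which memories, noisy ones included, allow a relay to exceed $C_{\rm cl}$?*

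We describe a memory cell by a quantum channel $\mathcal E$. Let $C_{\mathcal E}(\mathcal N)$ be the best rate when the relay may also pass quantum data between blocks through one cell per channel use. Section IV gives the formal definitions.

**Theorem 1.** *All alphabets and dimensions below are finite.*

*(a) Let $d\ge2$ and $\varepsilon>0$. For every sufficiently large integer $L$ there is a c-q relay channel $\mathcal N$ whose cutset bound is at most $(1+\varepsilon)L$ and for which*
$$C(\mathcal N)\ge(1-\varepsilon)L,\qquad \Big|\,C_{\rm cl}(\mathcal N)-\frac{2L}{d+1}\Big|\le\varepsilon L .$$
*The first rate is achieved by a relay that carries one $d$-dimensional system from each channel use to the next.*

*(b) If $\mathcal E$ is entanglement breaking, then $C_{\mathcal E}(\mathcal N)=C_{\rm cl}(\mathcal N)$ for every c-q relay channel. Otherwise, for every $\lambda>0$ there is a c-q relay channel with $C_{\mathcal E}(\mathcal N)>\lambda\,C_{\rm cl}(\mathcal N)$.*

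In particular, one qubit of memory can be worth arbitrarily many bits per channel use. No block scheme with classical memory comes within a universal constant factor of capacity. Part (b) applies even to memories of zero quantum capacity.

The idea of the construction is as follows. The relay is told a random $d$-dimensional subspace of $\mathbb C^{2^L}$ and is handed one copy of an unknown vector in it. Whatever the receiver learns about this vector converts into rate. The channel will entangle the relay with any $d$-dimensional subspace of the receiver's system, but the relay must first name the subspace as an input.

A relay with memory names it, waits one round, and teleports the vector, which is worth about $L$ bits. A block relay can only use entanglement ordered before it knew the subspace, and there is too little of that to matter. In effect it has to measure the vector, and we show that its rate then shrinks in proportion to the fidelity it loses.

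To our knowledge, no separation between $C$ and $C_{\rm cl}$ was known. The model of [4] also includes a quantum leftover at the relay, but its entanglement-based scheme needs quantum inputs. Other work concerns relaying quantum information [5] or supplying entanglement to a classical relay channel [6]. In channel discrimination, one qubit of memory can be very powerful [7], although adaptivity does not improve the Stein exponent when the inputs are classical [8]. Fidelity tests for memories are standard [9], [10], and every channel that is not entanglement breaking is known to win some one-shot test [11]. Our contribution is to turn such a test into a gap between capacities, valid against all codes.

The construction borrows the additive mask of modulo-sum relay channels [12], selection-based remote state preparation [13], and port-based teleportation [14]. The converse uses the chain-rule argument of information causality [15] and a matrix-valued Gaussian Brascamp–Lieb inequality. We prove the latter by the semigroup method of Carlen and Cordero-Erausquin [16]; bosonic analogues appear in [17], [18].

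Section II fixes notation. Section III states the contraction lemma. Section IV applies it to the relay channel and proves Theorem 1. Section V proves the lemma, and Section VI lists open problems.

## II. Preliminaries

**Systems and entropies:** Quantum systems are finite-dimensional, and logarithms are base 2. For a unit vector $|\psi\rangle$ we write $\psi$ for its projector. The standard maximally entangled state of dimension $d$ is $|\Phi_d\rangle$, and $\|\cdot\|$ is the operator norm. If $B$ has state $\rho^{(X)}$ given a classical, possibly continuous, variable $X$, then $I(X;B)=H(\mathbb E\rho^{(X)})-\mathbb E H(\rho^{(X)})$. For finite alphabets, the HSW theorem [19] says that every rate below $I(X;B)$ is achievable over the channel $x\mapsto\rho^{(x)}$.

**Memories:** A channel is *entanglement breaking* if it consists of a measurement followed by a state preparation. This holds exactly when its Choi state is separable, and the measurement may be taken to have finitely many outcomes [20].

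**Benchmarks:** A *benchmark* is a finite family $\{p_a,|\psi_a\rangle,|\phi_a\rangle\}_{a\in\mathcal A}$ of positive probabilities, input states $|\psi_a\rangle\in\mathbb C^r$ and target states $|\phi_a\rangle\in\mathbb C^d$, with $\sum_ap_a\psi_a=I/r$. The *score* of a channel $\mathcal E$ from $\mathbb C^r$ to $\mathbb C^d$, and the *classical threshold*, are
$$F(\mathcal E)=\sum_ap_a\langle\phi_a|\mathcal E(\psi_a)|\phi_a\rangle,\qquad F_{\rm cl}=r\max_{e,f}\sum_ap_a|\langle e|\psi_a\rangle|^2|\langle f|\phi_a\rangle|^2 .$$
The maximum is over unit vectors.

Suppose a measurement of $\psi_a$ yields an outcome with POVM element $\Lambda\neq0$. The posterior is $\mu(a)=rp_a\langle\psi_a|\Lambda|\psi_a\rangle/\operatorname{tr}\Lambda$. Diagonalizing $\Lambda$ gives
$$\Big\|\sum_a\mu(a)\phi_a\Big\|\le F_{\rm cl}.\tag{1}$$

**Port-based teleportation [14], [21]:** For every $d$ and $\delta>0$ there are an integer $N$ and a measurement with the following property. Let $P_\nu A'_\nu$ be in the state $\Phi_d$ for each $\nu\in[N]$. The measurement acts on a $d$-dimensional input and $P_1\cdots P_N$, and returns an index $\nu$. The resulting channel $\mathcal T$ from the input to the selected system $A'_\nu$ satisfies $\|\mathcal T(\rho)-\rho\|_1\le\delta$ for all states $\rho$. No correction is applied to $A'_\nu$.

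## III. A Contraction Lemma for Classical Memory

Fix a benchmark. Let $G$ be an $m\times d$ matrix of independent standard complex Gaussians, and draw $a\sim p$ independently. The vector $G|\phi_a\rangle$ is then standard Gaussian in $\mathbb C^m$ and independent of $a$.

Consider an agent who knows $G$, holds one copy of $\psi_a$, and wants to inform someone about $G|\phi_a\rangle$. The lemma says that if the agent measures its copy, then only about a fraction $F_{\rm cl}$ of what it conveys about $G$ concerns this vector.

**Lemma 2 (Contraction lemma).** *For every benchmark and $\delta>0$ there is a constant $\kappa$ with the following property. Let $m$ be arbitrary. Let $\{\Lambda^G_w\}_w$ be a POVM with a finite outcome set that depends measurably on $G$, and let $\pi_w$ be states of a system $B$. If the state of $B$ given $(G,a)$ is*
$$\sum_w\langle\psi_a|\Lambda^G_w|\psi_a\rangle\,\pi_w ,\tag{2}$$
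*then*
$$I(G|\phi_a\rangle;B)\le(F_{\rm cl}+\delta)\,I(G;B)+\kappa .$$

Here $G|\phi_a\rangle$ is treated as a classical random vector.

**Remark.** The constant $\kappa$ is independent of $m$, of the measurement, and of the dimension of $B$. The states $\pi_w$ need not commute. This matters because a block relay can still steer the receiver's systems in later blocks.

**Example.** Take $r=d$ and $\phi_a=\psi_a$, where $\sum_ap_a\psi_a\otimes\psi_a$ is the normalized projector onto the symmetric subspace. Such a finite ensemble exists by Carathéodory's theorem. Then
$$F_{\rm cl}=d\max_{e,f}\frac{1+|\langle e|f\rangle|^2}{d(d+1)}=\frac2{d+1}.$$
The identity channel scores 1. Measuring in a fixed basis and preparing the observed basis vector scores $2/(d+1)$.

## IV. Application to the Relay Channel

We use the model of [3]. A c-q relay channel $\mathcal N$ maps the sender's input $x_1$ and the relay's input $x_2$ to a state of $B_2B_3$. The relay obtains $B_2$ and the receiver obtains $B_3$.

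In a general code, the sender transmits a codeword $x_1^n$. Before each round, the relay produces its input by applying an instrument to everything it holds. At the end, the receiver measures $B_3^n$. The capacity $C(\mathcal N)$ is the supremum of the rates with vanishing average error. It obeys the cutset bound [3]
$$C(\mathcal N)\le\max_{p_{X_1X_2}}\min\{I(X_1X_2;B_3),\,I(X_1;B_2B_3|X_2)\}.$$

A *block code with memory $\mathcal E$* leaves the sender and receiver unrestricted and constrains the relay as follows.

1. The $n$ rounds are divided into consecutive blocks of arbitrary lengths $n_1,\dots,n_b$.
2. The relay's inputs in block $\ell$ are a function of a classical register $W_{\ell-1}$ of arbitrary finite size. The register $W_0$ is trivial.
3. After block $\ell$, the relay applies an instrument, chosen according to $W_{\ell-1}$, to its outputs from that block and the content of its memory. The classical outcome is $W_\ell$.
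4. The instrument's quantum output passes once through $\mathcal E^{\otimes n_{\ell+1}}$ and is available after block $\ell+1$.

The supremum of the achievable rates is $C_{\mathcal E}(\mathcal N)$. If the instruments have no quantum output, the supremum is $C_{\rm cl}(\mathcal N)$. Thus $C_{\rm cl}\le C_{\mathcal E}\le C$. There are two simple cases of equality.

**Proposition 3.** *If $\mathcal E$ is entanglement breaking, then $C_{\mathcal E}=C_{\rm cl}$. If $B_3=B_3'B_3''$ and the outputs have the form $\sigma^{(x_1)}_{B_2B_3'}\otimes\tau^{(x_2)}_{B_3''}$, then $C=C_{\rm cl}$.*

*Proof.* See the Appendix. ∎

### A. The channel of a benchmark

Fix a benchmark and $\delta>0$, and take $N$ from port-based teleportation. For an integer $L$ with $2^L>d$, put $m=2^L$ and $J=Lm$. Throughout, $o(1)$ refers to $L\to\infty$ with the benchmark, $\delta$ and $N$ fixed.

To obtain finite alphabets we round both $G$ and $G|\phi_a\rangle$. Write $|v\rangle$ for the unit vector in the direction of $G|\phi_a\rangle$.

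Let $\mathcal V$ be a finite $1/L$-net, in operator norm, of the isometries $\mathbb C^d\to\mathbb C^m$. Let $V=V(G)\in\mathcal V$ be closest to $G(G^\dagger G)^{-1/2}$. By the law of large numbers, $G^\dagger G/m\to I$ in probability. Hence $\mathbb E\|V\phi_aV^\dagger-v\|=o(1)$.

Next, quantize each of the $2m$ real coordinates of $G|\phi_a\rangle$ into $q$ equiprobable intervals. The result $K$ is uniform on the group $\mathcal K=\mathbb Z_q^{2m}$. Put $\Pi_K=\mathbb E[v\,|\,K]$. By martingale convergence along $q=2,4,8,\dots$, we may choose $q$ so that $\mathbb E\|\Pi_K-v\|\le1/L$. Altogether,
$$0\le\Pi_K\le I,\qquad\mathbb E\,\Pi_K=I/m,\qquad\mathbb E\|\Pi_K-V\phi_aV^\dagger\|=o(1).\tag{3}$$

The channel $\mathcal N_L$ has inputs $x_1\in\mathcal K$ and $x_2=(U,y)$, where $U\in\mathcal V$ and $y\in[N]\times[J]$. It consists of three independent parts.

**Source:** The channel draws $(G,a)$. The receiver obtains $Z=x_1+K$. The relay obtains the label $V(G)$ and a system $Q$ in the state $\psi_a$.

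**Ports:** For each $\nu\in[N]$, the channel prepares $J$ copies of $\Phi_m$ and gives the receiver one half of each. It tests the other halves in order, with Kraus operators $U^{\mathsf T}$ for success and $I-\bar UU^{\mathsf T}$ for failure, and stops at the first success. The relay obtains the position $j_\nu$ of that success and the resulting $d$-dimensional system $P_\nu$. If all tests fail, then $j_\nu=0$ and $P_\nu$ is maximally mixed.

**Link:** The receiver obtains $y$.

We need two properties of the ports. They follow from the construction and the identity
$$(U^{\mathsf T}\otimes I)|\Phi_m\rangle=\sqrt{d/m}\,(I\otimes U)|\Phi_d\rangle .$$

- **(P1)** With probability at least $1-N(1-d/m)^J\ge1-Ne^{-L}$, all $j_\nu$ are nonzero. In that case $P_\nu$ and the receiver's register $(\nu,j_\nu)$ are in the state $(I\otimes U)|\Phi_d\rangle$ for every $\nu$. The law of the positions does not depend on $U$.
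- **(P2)** Given $U$ and the positions, the joint state of the ports arises from $\Phi_d^{\otimes N}$ by a channel acting only on the receiver's side.

The symbol $Z$ and the receiver's $NJ$ registers are jointly maximally mixed for every input. The cutset bound of $\mathcal N_L$ is therefore at most
$$\max I(X_1X_2;B_3)=\log(NJ)=(1+o(1))L.\tag{4}$$

### B. Embed-forward scheme

Let $\mathcal E$ be any channel from $\mathbb C^r$ to $\mathbb C^d$. The scheme uses blocks of length one and $n+2$ rounds.

**Encoding:** In the first $n$ rounds, the sender transmits a codeword of an HSW code for the effective channel identified below.

**Relay operation:** For $i\le n$, the relay stores $Q_i$ after round $i$ and inputs $U=V(G_i)$ in round $i+1$. It then retrieves the stored system and performs the teleportation measurement on it and the ports of round $i+1$. If the outcome is $\nu$, it inputs $y=(\nu,j_\nu)$ in round $i+2$. If some port has failed, it inputs a fixed address. Only one system is in storage at any time.

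**Decoding:** Among its registers from round $i+1$, the receiver keeps the one addressed in round $i+2$. Call it $\hat B_i$. The receiver applies the HSW decoder to $(Z_i,\hat B_i)_{i\le n}$.

**Rate analysis:** Different values of $i$ use disjoint, independent parts of the channel. The effective channel $x\mapsto(x+K,\hat B)$ is therefore memoryless. For a uniform input, its Holevo information is
$$H(K)+H(\hat B)-H(K\hat B)=I(K;\hat B).$$

By (P1), except with probability $o(1)$, the state of $\hat B$ given $(G,a)$ is $V\,\mathcal T(\mathcal E(\psi_a))\,V^\dagger$. Consider the test $\sum_k|k\rangle\langle k|\otimes\Pi_k$ on $K\hat B$. By (3), it accepts with probability
$$\alpha\ge\sum_ap_a\langle\phi_a|\mathcal T(\mathcal E(\psi_a))|\phi_a\rangle-o(1)\ge F(\mathcal E)-\delta-o(1).$$
On the product of the two marginals it accepts with probability $1/m$. Data processing gives
$$I(K;\hat B)\ge\alpha\log(\alpha m)+(1-\alpha)\log\frac{1-\alpha}{1-1/m}\ge\alpha L-1 .$$
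This proves the following.

**Proposition 4 (Embed-forward).** *For every channel $\mathcal E$ from $\mathbb C^r$ to $\mathbb C^d$,*
$$C_{\mathcal E}(\mathcal N_L)\ge(F(\mathcal E)-\delta-o(1))L,$$
*and blocks of length one suffice.*

### C. Converse for classical memory

**Proposition 5.** *With $\kappa$ as in Lemma 2,*
$$C_{\rm cl}(\mathcal N_L)\le(F_{\rm cl}+\delta)\log(NJ)+\kappa+2N\log d=(F_{\rm cl}+\delta+o(1))L.$$

*Proof.* Fix a block code without quantum memory, and let $M$ be the uniform message. Write $S_i=(G_i,a_i)$ for the source of round $i$. Let $A$ denote all the quantum registers that the receiver collects, and $Y$ the string of all $n$ addresses. A subscript $(\ell)$ restricts to block $\ell$.

*Step 1: removing the sender.* The input $x_1$ affects only $Z$, so $M$ is independent of $K^nAY$. Since $K^n$ is uniform,
$$\begin{aligned}I(M;B_3^n)&=H(Z^n|AY)-H(Z^n|AYM)\\&\le H(K^n)-H(K^n|AY)=I(K^n;AY).\end{aligned}\tag{5}$$

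For a round $i$ in block $\ell$, define the classical history $\mathsf H_i$ to consist of:

- the sources $S_1,\dots,S_{i-1}$;
- the registers $W_1,\dots,W_{\ell-1}$;
- all port positions issued in blocks $1,\dots,\ell$.

Put $\mathsf H_{n+1}=(\mathsf H_n,S_n)$. Then $S_i$ is independent of $\mathsf H_i$, and $\mathsf H_{i+1}$ determines $(\mathsf H_i,S_i)$.

Let $\mathsf H_{(\ell)}$ be the history of the first round of block $\ell$. It determines all earlier values of $K$ and is independent of $K_{(\ell)}$. The chain rule therefore gives
$$I(K^n;AY)\le\sum_\ell I(K_{(\ell)};AY|\mathsf H_{(\ell)}).\tag{6}$$

*Step 2: discarding the entanglement of the current block.* Let $\tilde B_\ell$ be $AY$ with $A_{(\ell)}$ removed. The history $\mathsf H_{(\ell)}$ fixes every input $U$ and every port position in block $\ell$. By (P2), given this history, $A_{(\ell)}$ is the image under a fixed channel of a system $A'$ of dimension $d^{Nn_\ell}$. Nothing else acts on $A_{(\ell)}$ before decoding, so this channel may be applied last.

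A conditional mutual information with $A'$ is at most $2\log\dim A'$. Hence
$$\begin{aligned}I(K_{(\ell)};AY|\mathsf H_{(\ell)})&\le I(K_{(\ell)};\tilde B_\ell|\mathsf H_{(\ell)})+2n_\ell N\log d\\&\le\sum_{i\in\text{block }\ell}I(K_i;\tilde B_\ell|\mathsf H_i)+2n_\ell N\log d .\end{aligned}\tag{7}$$
The second line uses the chain rule and the independence of $K_i$ and $\mathsf H_i$.

*Step 3: contraction.* Fix a round $i$ in block $\ell$ and a value of $\mathsf H_i$. We check that $\tilde B_\ell$ has the form (2), with $w$ the value of $W_\ell$.

The addresses sent up to the end of block $\ell$ are fixed by the history. The receiver's registers from earlier blocks are in a fixed state, in tensor product with everything produced later. This is because the relay entered block $\ell$ holding only $W_{\ell-1}$. The registers and addresses of later blocks are generated from $W_\ell$ and fresh channel uses. So, given $W_\ell=w$, the system $\tilde B_\ell$ is in a state $\pi_w$ that does not depend on $S_i$.

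The outcome $W_\ell$ comes from a measurement of $V(G_i)$, $Q_i$, and the relay's other outputs in block $\ell$. Once $A_{(\ell)}$ is traced out, those other outputs form an ancilla whose state does not depend on $S_i$. Absorbing the ancilla gives a POVM on $Q_i$ that depends on $G_i$, as required.

Since $K_i$ is a function of $G_i|\phi_{a_i}\rangle$, Lemma 2 and data processing yield
$$I(K_i;\tilde B_\ell|\mathsf H_i)\le(F_{\rm cl}+\delta)\,I(S_i;AY|\mathsf H_i)+\kappa.\tag{8}$$

*Step 4: the link limits the total.* Regard all copies of $\Phi_m$ as prepared in advance. Nothing in $\mathsf H_i$ depends on $S_i$, so we may generate $\mathsf H_i$ before drawing $S_i$. The rest of the protocol, up to decoding, is a trace-preserving operation on systems other than $A$. Thus $I(S_i;A|\mathsf H_i)=0$, and
$$I(S_i;AY|\mathsf H_i)=I(S_i;Y|A\mathsf H_i)\le H(Y|A\mathsf H_i)-H(Y|A\mathsf H_{i+1}).$$
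Because $Y$ is classical, these conditional entropies lie between $0$ and $n\log(NJ)$. Summing over $i$ gives
$$\sum_{i=1}^nI(S_i;AY|\mathsf H_i)\le n\log(NJ).\tag{9}$$

Combining (5)–(9), we obtain
$$\frac1nI(M;B_3^n)\le(F_{\rm cl}+\delta)\log(NJ)+\kappa+2N\log d .$$
The Holevo bound and Fano's inequality complete the proof. ∎

### D. Which memories help

We need two facts about benchmarks. The first is the usual entanglement-witness argument, adjusted so that the average input is maximally mixed.

**Lemma 6.** *If a channel $\mathcal E$ from $\mathbb C^r$ to $\mathbb C^s$ is not entanglement breaking, there is a benchmark with targets in $\mathbb C^{s+1}\supset\mathbb C^s$ such that $F(\mathcal E)>F_{\rm cl}$.*

*Proof.* The Choi state $\omega=(\mathrm{id}\otimes\mathcal E)(\Phi_r)$ is entangled. So there is a Hermitian $\Theta$ with $\operatorname{tr}\Theta\omega>0$ whose expectation in every product vector is nonpositive. The identity is an interior point of the separable cone [22]. After scaling $\Theta$, we may therefore assume that $I+\Theta$ is separable and $\|\operatorname{tr}_2\Theta\|\le1/2$.

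On $\mathbb C^r\otimes(\mathbb C^s\oplus\mathbb C)$ define
$$\Omega=c\,\big[(I+\Theta)\oplus(\tfrac12I-\operatorname{tr}_2\Theta)\big],\qquad c=\frac1{r(s+1/2)}.$$
This is a separable state with $\operatorname{tr}_2\Omega=I/r$. Writing $\Omega=\sum_ap_a\psi_a^{\mathsf T}\otimes\phi_a$ thus defines a benchmark.

The expectation of $\Omega$ in any unit product vector is at most $c$, so $F_{\rm cl}\le rc$. On the other hand,
$$F(\mathcal E)=r\operatorname{tr}\Omega\omega=rc\,(1+\operatorname{tr}\Theta\omega)>rc.\qquad∎$$

The second fact is a case of King's multiplicativity theorem [23]. We include the short argument.

**Lemma 7.** *The tensor product of benchmarks with thresholds $F_{\rm cl}$ and $F'_{\rm cl}$ has threshold at most $F_{\rm cl}F'_{\rm cl}$.*

*Proof.* For bipartite unit vectors $|e\rangle$ and $|f\rangle$, put $|e_a\rangle=(\langle\psi_a|\otimes I)|e\rangle$ and $|f_a\rangle=(\langle\phi_a|\otimes I)|f\rangle$. Then
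$$rr'\sum_{a,a'}p_ap'_{a'}|\langle\psi'_{a'}|e_a\rangle|^2|\langle\phi'_{a'}|f_a\rangle|^2\le F'_{\rm cl}\;r\sum_ap_a\langle e_a|e_a\rangle\langle f_a|f_a\rangle .$$
The last two factors are the expectations of $\psi_a$ and $\phi_a$ in the reduced states of $e$ and $f$. Diagonalizing those states bounds the right side by $F'_{\rm cl}F_{\rm cl}$. ∎

*Proof of Theorem 1.* For (a), use the benchmark of the Example with $\delta=\varepsilon/2$, and let $L$ be large. Equation (4) bounds the cutset value. Proposition 4 with the identity channel gives $C\ge(1-\varepsilon)L$. Proposition 5 gives the upper bound on $C_{\rm cl}$. The matching lower bound follows from Propositions 3 and 4, applied to the memory that measures in a fixed basis.

The first claim of (b) is in Proposition 3. For the second, take the benchmark of Lemma 6 and write $F=F(\mathcal E)>F_{\rm cl}>0$. Build $\mathcal N_L$ from its $k$th tensor power, with $\delta=F_{\rm cl}^k/2$. By Lemma 7 and Proposition 5, for large $L$,
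$$C_{\rm cl}(\mathcal N_L)\le2F_{\rm cl}^kL.$$

Now use blocks of length $k$, so that the memory $\mathcal E^{\otimes k}$ is available between blocks. Its score is $F^k$. Run embed-forward on the first round of each block and ignore the other rounds. By Proposition 4, for large $L$,
$$C_{\mathcal E}(\mathcal N_L)\ge\frac{F^k-F_{\rm cl}^k}{k}\,L .$$
The quotient of these two bounds is $\big((F/F_{\rm cl})^k-1\big)/(2k)$, which exceeds $\lambda$ for large $k$. ∎

## V. Proof of the Contraction Lemma

Let $g$ be a standard Gaussian vector in a Euclidean space. For a bounded measurable function $f$ with positive semidefinite matrix values, define
$$\operatorname{Ent}(f)=\mathbb E\operatorname{tr}\big[f(g)\log f(g)\big]-\operatorname{tr}\big[\mathbb Ef\,\log\mathbb Ef\big].$$
This functional is nonnegative, homogeneous of degree one, and additive over direct sums. If $f(g)$ is the state of $B$ given $g$, then $\operatorname{Ent}(f)=I(g;B)$.

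The first step is the matrix-valued version of the entropic Brascamp–Lieb inequality of [16].

**Lemma 8.** *Let $R_a$ be finitely many orthogonal projections, and let $c_a\ge0$ satisfy $\sum_ac_aR_a\le\eta I$. Then*
$$\sum_ac_a\operatorname{Ent}\big(\mathbb E[f\,|\,R_ag]\big)\le\eta\operatorname{Ent}(f).$$

*Proof.* By bounded convergence, we may add a small multiple of the identity to $f$ and assume that it is uniformly positive definite.

For $\sigma>0$ and Hermitian $\xi$, put
$$\begin{aligned}\gamma(\sigma,\xi)&=\operatorname{tr}\Big[\xi\,\frac{d}{dt}\log(\sigma+t\xi)\Big|_{t=0}\Big]\\&=\lim_{t\to0}\frac{D(\sigma+t\xi\|\sigma)+D(\sigma-t\xi\|\sigma)}{t^2},\end{aligned}$$
where $D(\rho\|\sigma)=\operatorname{tr}\rho(\log\rho-\log\sigma)$. This is a nonnegative quadratic form in $\xi$. It is jointly convex in $(\sigma,\xi)$ because $D$ is jointly convex.

Consider the Ornstein–Uhlenbeck flow
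$$f_s(x)=\mathbb E f\big(e^{-s}x+\sqrt{1-e^{-2s}}\,g\big).$$
For $s>0$ it is smooth with bounded spatial derivatives, and $\partial_sf_s=\Delta f_s-x\cdot\nabla f_s$. In $L^2$ of the Gaussian measure, it tends to $f$ as $s\to0$ and to $\mathbb Ef$ as $s\to\infty$.

Define a positive semidefinite real matrix $\mathcal I_s$ by $u^{\mathsf T}\mathcal I_su=\mathbb E\,\gamma(f_s,\partial_uf_s)$. Gaussian integration by parts gives
$$\frac d{ds}\,\mathbb E\operatorname{tr}[f_s\log f_s]=-\sum_j\mathbb E\operatorname{tr}[\partial_jf_s\,\partial_j\log f_s]=-\operatorname{tr}\mathcal I_s .$$
Hence
$$\operatorname{Ent}(f)=\int_0^\infty\operatorname{tr}\mathcal I_s\,ds.\tag{10}$$

For an orthogonal projection $R$, let $h=\mathbb E[f\,|\,Rg]$. Then $h_s=\mathbb E[f_s\,|\,Rg]$ and $\partial_uh_s=\mathbb E[\partial_{Ru}f_s\,|\,Rg]$. By Jensen's inequality,
$$\mathbb E\,\gamma(h_s,\partial_uh_s)\le(Ru)^{\mathsf T}\mathcal I_s(Ru).$$
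Applying (10) to $h$ gives $\operatorname{Ent}(h)\le\int_0^\infty\operatorname{tr}[R\,\mathcal I_s]\,ds$. Now take $R=R_a$, multiply by $c_a$, sum over $a$, and use $\mathcal I_s\ge0$. ∎

Lemma 8 cannot be applied directly to the posterior of $a$, because that posterior depends on $G$. We remove the dependence by revealing a rounded version of the posterior, at a cost that does not grow with $m$.

*Proof of Lemma 2.* Let $\mu$ be the posterior of $a$ given $(G,w)$, and put $k=\lceil|\mathcal A|/\delta\rceil$. Divide $[0,1)$ into intervals of lengths $\mu(a)$. Choose $u$ uniformly in $[0,1)$. Let $T(a)$ be the fraction of the points $(u+j)/k$, for $0\le j<k$, that lie in the interval of $a$.

Then $T$ is a random probability vector with at most $(k+1)^{|\mathcal A|}$ possible values. It satisfies $\mathbb E[T\,|\,G,w]=\mu$ and $\|T-\mu\|_1\le\delta$. By (1), every value $t$ that occurs obeys
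$$\Big\|\sum_at(a)\phi_a\Big\|\le F_{\rm cl}+\delta.\tag{11}$$

Generate the variables in a new order: first $(G,w)$ from their marginal law, then $T$, and then $a$ with distribution $T$. Prepare $B$ in the state $\pi_w$. Since $\mathbb E[T\,|\,G,w]=\mu$, this reproduces the original joint state of $G$, $a$ and $B$. In particular, $G$ and $a$ remain independent.

Put $f_t(G)=\sum_w\Pr(w,T=t\,|\,G)\,\pi_w$. The state of $BT$ given $G$ is $\bigoplus_tf_t(G)$, so
$$\sum_t\operatorname{Ent}(f_t)=I(G;BT)\le I(G;B)+|\mathcal A|\log(k+1).\tag{12}$$
The state of $BT$ given $(G,a)$ is $\bigoplus_t\frac{t(a)}{p_a}f_t(G)$.

View $\mathbb C^{m\times d}$ as a real Euclidean space, scaled so that $G$ is standard Gaussian. The map $R_a:G\mapsto G\phi_a$ is an orthogonal projection. For fixed $a$, conditioning on $R_aG$ is the same as conditioning on the vector $X=G|\phi_a\rangle$. By (11), we have $\sum_at(a)R_a\le(F_{\rm cl}+\delta)I$.

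Since $X$ is independent of $a$,
$$\begin{aligned}I(X;B)&\le I(X;BT\,|\,a)\\&=\sum_t\sum_at(a)\operatorname{Ent}\big(\mathbb E[f_t\,|\,R_aG]\big)\\&\le(F_{\rm cl}+\delta)\sum_t\operatorname{Ent}(f_t).\end{aligned}$$
The equality uses homogeneity and additivity of $\operatorname{Ent}$, and the last step is Lemma 8. Together with (12), this proves the lemma with
$$\kappa=(F_{\rm cl}+\delta)\,|\mathcal A|\log(k+1).\qquad∎$$

## VI. Conclusions

Even when all its transmissions are classical, a relay can gain an unbounded factor by keeping quantum information while it reacts to what it has received. Longer blocks do not substitute for this ability. The memories that provide it on some channel are exactly those that are not entanglement breaking. Any general capacity formula for the c-q relay channel must therefore go beyond regularized decode-forward and measure-forward schemes.

Three questions remain. First, our channels entangle the relay with the receiver, and we do not know whether $C=C_{\rm cl}$ whenever all outputs are separable. Second, with blocks of length one, a single qubit gives a factor approaching $3/2$; we do not know whether it can give an unbounded factor in that setting. Third, our relay holds each system through one adaptive step. It would be interesting to learn whether holding it through more steps yields a strict hierarchy of capacities.

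## Appendix: Proof of Proposition 3

If $\mathcal E$ is entanglement breaking, then every tensor power of $\mathcal E$ is a finite measurement followed by a preparation. The relay can perform the measurement after block $\ell$, append its outcome to $W_\ell$, and perform the preparation after block $\ell+1$. This simulates the memory exactly, so $C_{\mathcal E}=C_{\rm cl}$.

For the second claim, take a general code of length $n$, rate $R$ and error probability $p_e$. What the relay receives does not depend on what it transmits. Its instruments therefore compose to a single POVM on $B_2^n$ with outcome $x_2^n$.

Use $b$ blocks of length $n$, with independent messages in the first $b-1$. The relay applies this POVM after each block and transmits the outcome during the next. The receiver pairs the systems $B_3'$ of block $\ell$ with the systems $B_3''$ of block $\ell+1$, which reproduces the output of the original code.

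The result is a block code without quantum memory, with rate $(b-1)R/b$ and error probability at most $(b-1)p_e$. Letting $n\to\infty$ and then $b\to\infty$ gives $C_{\rm cl}\ge C$. ∎
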